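# Cost-Preserving Single-Source Unsplittable Routing with Overload $\epsilon c_e+O(\lambda_{\max}\log(1/\epsilon))$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Serving requests from full replicas of a catalog, each over one path, is a minimum-cost single-source unsplittable flow problem. Xie et al. showed that if a splittable solution exists, its cost can be attained while loading each link of capacity $c_e$ by at most $(1+\epsilon)c_e+O(1/\epsilon)\lambda_{\max}$, where $\lambda_{\max}$ is the largest demand. We reduce the additive term to $O(\log(1/\epsilon))\lambda_{\max}$ by a deterministic polynomial-time algorithm for arbitrary topology and demands. When all capacities are at least $\rho\lambda_{\max}$ with $\rho\ge2$, the congestion is $1+O(\log\rho/\rho)$, which is optimal up to the factor $\log\rho$ unless P = NP. For an acyclic splittable flow our bounds are two-sided. They give a cost-preserving rounding with purely additive error $O(\log M)\lambda_{\max}$, where $M\ge2$ bounds the link loads in units of $\lambda_{\max}$. The best previous logarithmic bound, due to Kumar and Swamy, has the number of commodities in place of $M$. We also obtain smaller errors for nearly equal demands, and an unbiased rounding whose variance on each link is logarithmic in the load of that link. Constant additive error for arbitrary demands remains open.**

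***Index Terms*—unsplittable flow, cache network, flow rounding, bicriteria approximation.**

## I. Introduction

Networks often require all the traffic of one commodity to follow a single path. The usual way to meet this requirement is to compute an optimal splittable flow and round it. Rounding must overload some links, and the question is how small the overload can be if the routing cost may not increase.

Xie, Thakkar, He, McDaniel, and Burke [1] met this question in joint caching and routing. When every cache holds either the whole catalog or nothing, they reduced the problem to the *minimum-cost single-source unsplittable flow problem (MSUFP)*. For every integer $k\ge1$, their Theorem IV.7 gives a routing of at most the optimal cost whose load on link $e$ is below

$$2^{1/k}c_e+\frac{2^{1/k}}{2(2^{1/k}-1)}\,\lambda_{\max}. \tag{1}$$

A multiplicative factor $1+\epsilon$ therefore comes with an additive term above $\lambda_{\max}/(2\epsilon)$. This happens because $\Theta(1/\epsilon)$ classes of demands are rounded separately and their errors add up.

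In this work, we make the additive term logarithmic in $1/\epsilon$. Our classes of demands do not depend on $\epsilon$. We route each class in phases. A phase perturbs the loads by $O(\lambda_{\max})$, does not increase the cost, and shrinks the unrouted load *on every link* by a constant factor, up to an additive $O(\lambda_{\max})$. After $O(\log(1/\epsilon))$ phases, so little flow remains on each link that a crude rounding finishes the job.

### A. Related Work

**Additive guarantees:** The single-source problem was introduced by Kleinberg [2]. Without costs, Dinitz, Garg, and Goemans [3] achieved overload $\lambda_{\max}$. Goemans conjectured that the cost can be preserved as well, and Morell and Skutella [4] conjectured a two-sided version. Both conjectures are false with the constant 1, by Rybin's example (see [5]) and by [6], respectively. Cost-preserving rounding with error $O(\lambda_{\max})$ is known for demands that divide one another [7], [4], for planar graphs [8], and for series-parallel digraphs [9]. Swamy et al. [10] showed that two-sided rounding implies cost-preserving rounding with twice the error.

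The work closest to ours is that of Kumar and Swamy [11] on general acyclic networks with $n$ commodities. They preserve the cost with two-sided error $O(\log n)\lambda_{\max}$, and report that Garg et al. independently obtained an error of this order. They also achieve overload $O(\log(1/\epsilon))\lambda_{\max}$ if the *cost* may grow by a factor $1+\epsilon$. The first guarantee deteriorates with the number of commodities, and the second gives up the optimal cost. Our bound keeps the optimal cost and does not depend on the size of the instance.

**Bicriteria guarantees:** If no demand exceeds any capacity, Skutella [7] attains the optimal cost with congestion 3, and congestion below 2 is NP-hard at that cost [12]. If all capacities are at least $\rho\lambda_{\max}$, the best choice of $k$ in (1) gives congestion $1+\Theta(\rho^{-1/2})$, while [11] gives $1+O(\log n/\rho)$.

**Techniques we borrow:** Geometric grouping of demands and our final rounding step come from Skutella [7]. Each of our phases starts by taking a common amount out of all demands and rounding only that part, as in the first step of the 2-splittable algorithm of [11]. Repeating a partial rounding logarithmically often is standard in discrepancy theory [13]. Cycle canceling, including its unbiased form [14], and pairing terminals along link-disjoint paths are classical. The ingredient specific to our analysis is Lemma IV.2, which makes progress on all links at once and has an error proportional to the spread of the demands.

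### B. Summary of Contributions

1) We round any acyclic single-source flow $f$, without increasing its cost, to an unsplittable flow within $\epsilon f(e)+O(\log(1/\epsilon))\lambda_{\max}$ of $f(e)$ on every link (Theorem IV.6). Here $\lambda_{\max}$ can be replaced by the largest demand that uses $e$ in $f$.

2) We deduce a $(1+O(\log\rho/\rho),1)$-approximation for MSUFP when capacities are at least $\rho\lambda_{\max}$. We also deduce a purely additive error that is logarithmic in the largest link load rather than in $n$ (Corollary IV.7).

3) For demands of relative spread $\eta\le1/6$, we reduce the additive error to $O(1+\log M/\log(1/\eta))\lambda_{\max}$ (Theorem IV.8).

4) We give an unbiased rounding of acyclic flows whose standard deviation on link $e$ is $O\big(\lambda_{\max}\sqrt{\log(1+f(e)/\lambda_{\max})}\big)$ (Theorem IV.9).

**Roadmap.** Section II defines the problem and Section III records a hardness bound. Section IV gives the algorithms, Section V compares the guarantees, and Section VI concludes. *Proofs are collected in the Appendix.*

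## II. Problem Formulation

### A. Network Model

The network is a loopless directed graph $G=(V,E)$ in which link $e$ has capacity $c_e$ and cost $w_e$. Commodity $i\in\{1,\dots,n\}$ has the common source $s$, a destination $d_i\ne s$, and a demand $\lambda_i>0$. Inputs are rational, and $\log$ has base 2.

For $x\in\mathbb R^E$, let $w(x)=\sum_e w_ex(e)$. We write $\mathbf 1_p$ for the incidence vector of a path $p$, and $w(p)$ for its cost. Inequalities and absolute values of vectors are taken entrywise, and a scalar stands for a constant vector.

For a set $R$ of commodities, a *flow with amounts* $(a_i)_{i\in R}$ is a vector $x\ge0$ whose net inflow at each $v\ne s$ is $\sum_{i\in R:d_i=v}a_i$. It *serves* $R$ if $a_i=\lambda_i$ for all $i\in R$. A *lane system* for $R$ is an integral flow with all amounts equal to 1. In an acyclic graph, every flow decomposes into paths from $s$ to the destinations, and a lane system decomposes into one path per commodity. A *circulation* is a real vector, of any sign, with zero net inflow at every node.

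### B. Problem: Minimum-Cost Unsplittable Routing

A *routing* chooses an $s$–$d_i$ path $p_i$ for each commodity. Its load is $\ell=\sum_i\lambda_i\mathbf 1_{p_i}$.

**Definition 1.** Given $w\ge0$, MSUFP asks for a routing that minimizes $w(\ell)$ subject to $\ell(e)\le c_e$ for all $e$. A routing is an *$(\alpha,\beta)$-approximation* if $\ell(e)\le\alpha c_e$ for all $e$ and its cost is at most $\beta$ times the optimum.

We assume that some flow serves all commodities within the capacities. A cheapest such flow $f$ is computable in polynomial time, and $w(f)$ is a lower bound on the optimum. Canceling directed cycles makes $f$ *acyclic*, i.e., its support contains no directed cycle.

It thus suffices to round a given acyclic flow $f=\sum_if^{(i)}$, where $f^{(i)}$ serves commodity $i$. In this rounding problem we allow costs of either sign. Our bounds use

$$\mu_e:=\min\Big\{\lambda_{\max},\ \tfrac65\max_{i:f^{(i)}(e)>0}\lambda_i\Big\},\qquad M:=\max\Big\{2,\ \max_{e\in E}\frac{f(e)}{\lambda_{\max}}\Big\}, \tag{2}$$

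with $\mu_e=0$ if $f(e)=0$. Note that $\mu_e\le\lambda_{\max}$ and $M\le\max\{2,n\}$.

## III. Complexity Analysis

Large capacities do not make the problem easy. Padding the scheduling reduction of Lenstra, Shmoys, and Tardos [15] gives the following benchmark.

**Proposition III.1.** Fix an integer $\rho\ge1$ and $\alpha<1+1/(2\rho)$. Unless P = NP, there is no polynomial-time $(\alpha,1)$-approximation algorithm for MSUFP on instances with $\min_ec_e\ge\rho\lambda_{\max}$.

## IV. Algorithm Design

Sections IV-A and IV-B treat one group of similar demands in an acyclic graph. Section IV-C combines the groups.

### A. Routing Half of the Commodities

*Subroutine:* We use the following standard form of flow integrality.

**Lemma IV.1.** Let $\gamma>0$, and let $z$ be a real vector on the links of a loopless directed graph whose net inflow at every node is a multiple of $\gamma$. In polynomial time, one can find $z'$ with the same net inflows such that $w(z')\le w(z)$ and $z'(e)\in\{\gamma\lfloor z(e)/\gamma\rfloor,\gamma\lceil z(e)/\gamma\rceil\}$ for all $e$. A randomized version has $\mathbb E[z']=z$ in place of the cost bound.

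*Halving step:* Suppose the current flow contains lanes of width $\Lambda-\delta$, slightly too narrow for demands of size up to $\Lambda$. We pair the lanes at nodes where they meet. Downstream of the meeting node, one lane of each pair is given exactly the width of its demand. Upstream, half of the lanes are widened to $\Lambda$ at the expense of the other half. One commodity of each pair then fits on a single path.

**Lemma IV.2.** Let $0<\delta\le\Lambda/6$, and let the commodities in $R$ have demands in $[\Lambda-\delta,\Lambda]$. Let $x$ serve $R$, and let $N$ be a lane system for $R$ with $x\ge(\Lambda-\delta)N$. In polynomial time, one can find a set $A\subseteq R$ with $|A|\ge\lfloor|R|/2\rfloor$, an $s$–$d_i$ path $p_i$ for each $i\in A$, and a flow $x'$ serving $R\setminus A$ with the following properties, where $y=\sum_{i\in A}\lambda_i\mathbf 1_{p_i}$ and $N'=N-\sum_{i\in A}\mathbf 1_{p_i}$:

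(i) $w(y+x')\le w(x)$ and $|y+x'-x|\le7\delta$;

(ii) $N'$ is a lane system for $R\setminus A$, with $N'\le N/2+1$ and $x'\ge(\Lambda-6\delta)N'$.

### B. Rounding a Group of Similar Demands

Let $\tau\ge1$ be an integer, and suppose the demands lie in $[L,\Lambda]$ with $L:=(1-6^{-\tau})\Lambda$. Algorithm 1 builds lanes of width $L$ and halves them $\tau$ times. We call this a *phase* (lines 2–5). The next phase builds new lanes from the remaining flow.

**Algorithm 1:** Rounding One Group

**input:** commodities $R$, a flow $x$ serving $R$, and parameters $\Lambda,\tau,K$
**output:** one path for each commodity

1. Repeat lines 2–5 $K$ times, but start no new phase once $|R|\le1$.
2. Decompose $x=\sum_{i\in R}x^{(i)}$ by commodity, and set $\bar x\leftarrow\sum_{i\in R}(L/\lambda_i)x^{(i)}$.
3. Round $\bar x$ to $LN$, with $N$ integral, by Lemma IV.1 with $\gamma=L$.
4. Set $x\leftarrow x-\bar x+LN$.
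5. For $j=0,\dots,\tau-1$, apply Lemma IV.2 with $\delta=6^{j-\tau}\Lambda$, fix the paths of $A$, and set $(R,x,N)\leftarrow(R\setminus A,x',N')$.
6. Route the remaining commodities by Lemma IV.4.

The first lemma below shows that a phase contracts the unrouted load on every link. The second is Skutella's final rounding.

**Lemma IV.3.** Suppose a phase starts with flow $x$, fixes paths of total load $y$, and ends with flow $x'$. Let $\theta=1-(1-6^{-\tau})(1-2^{-\tau})$. Then $0<\theta\le(7/12)^\tau$ and

$$w(y+x')\le w(x),\qquad |y+x'-x|\le\tfrac{12}5L,\qquad x'-8\Lambda\le\theta\,(x-8\Lambda).$$

**Lemma IV.4** ([7])**.** If $\varphi$ serves commodities with demands in $[L,\Lambda]$, they can be routed in polynomial time with cost at most $w(\varphi)$ and load at most $(\Lambda/L)\varphi+\Lambda$.

Together they give the guarantee for one group.

**Lemma IV.5.** On input flow $x$, Algorithm 1 runs in time polynomial in the input size and $\tau$. Its load $\ell$ satisfies $w(\ell)\le w(x)$ and

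$$-\big(\tfrac7{12}\big)^{\tau K}x-\tfrac{12}5KL-8\Lambda\ \le\ \ell-x\ \le\ \tfrac15\big(\tfrac7{12}\big)^{\tau K}x+\tfrac{12}5KL+3\Lambda. \tag{3}$$

### C. Bicriteria Approximation under Arbitrary Demands

*Proposed algorithm:* Algorithm 2 splits the commodities into groups whose largest demands decrease geometrically, and rounds each group on its own.

**Algorithm 2:** Rounding Arbitrary Demands

**input:** an acyclic flow $f=\sum_if^{(i)}$ and an integer $K\ge0$
**output:** paths $(p_i)_{i=1}^n$

1. Repeat lines 2–4 while some commodity is unrouted.
2. Let $\Lambda$ be the largest unrouted demand, and let $R$ be the set of unrouted commodities with demand above $5\Lambda/6$.
3. Set $x\leftarrow\sum_{i\in R}f^{(i)}$.
4. Run Algorithm 1 with $\tau=1$ in the subgraph formed by the support of $x$.

Our main result is the following.

**Theorem IV.6.** For any acyclic flow $f$ serving all commodities, any link costs, and any integer $K\ge0$, Algorithm 2 computes in polynomial time a routing whose load $\ell$ satisfies:

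(i) $w(\ell)\le w(f)$;

(ii) $\ell(e)\le\big(1+\tfrac15(\tfrac7{12})^K\big)f(e)+(12K+18)\mu_e$ for all $e\in E$;

(iii) $\ell(e)\ge\big(1-(\tfrac7{12})^K\big)f(e)-(12K+48)\mu_e$ for all $e\in E$.

**Corollary IV.7.** The following can be computed in polynomial time.

(i) For any $\epsilon\in(0,1/2]$ and any MSUFP instance with a feasible splittable flow: a routing of at most the minimum splittable cost with $\ell(e)\le(1+\epsilon)c_e+O(\log(1/\epsilon))\lambda_{\max}$ for all $e$.

(ii) For such an instance with $\min_ec_e\ge\rho\lambda_{\max}$ and $\rho\ge2$: a $(1+O(\log\rho/\rho),1)$-approximation.

(iii) For any acyclic flow $f$ serving all commodities: a routing with $w(\ell)\le w(f)$ and $|\ell-f|\le O(\log M)\lambda_{\max}$.

*Remark:* By [1, Lemma IV.5], parts (i) and (ii) apply to joint source selection and routing under binary cache capacities. A $(1+\epsilon,1)$-approximation now needs capacities of order $\epsilon^{-1}\log(1/\epsilon)\lambda_{\max}$, whereas (1) needs order $\epsilon^{-2}\lambda_{\max}$. By Proposition III.1, only the logarithmic factor can still be removed unless P = NP.

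### D. Two Refinements

*1) Nearly Equal Demands:* The error of a phase is below $2.4\Lambda$ for every $\tau$. A narrow group can therefore be halved many times for the price of one phase.

**Theorem IV.8.** Suppose all demands lie in $[(1-\eta)\lambda_{\max},\lambda_{\max}]$ with $0<\eta\le1/6$. Any acyclic flow $f$ serving all commodities can be rounded in polynomial time to a routing with $w(\ell)\le w(f)$ and

$$|\ell-f|\le\Big(12+\frac{16\log M}{\log(1/\eta)}\Big)\lambda_{\max}.$$

*Remark:* This error is $O(\lambda_{\max})$ whenever $\eta\le M^{-a}$ for a fixed $a>0$. Rounding all demands down to a common value bounds the overload by $O(1+\eta M)\lambda_{\max}$, which is constant only for $\eta=O(1/M)$.

*2) Unbiased Rounding:* The randomized form of Lemma IV.1 gives a guarantee with no accuracy parameter, which adapts to the load of each link.

**Theorem IV.9.** For any acyclic flow $f$ serving all commodities, one can sample a routing in expected polynomial time such that $\mathbb E[\ell]=f$ and, on every link with $f(e)>0$,

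$$\operatorname{Var}[\ell(e)]\le216\,\mu_e^2\log\Big(1+\frac{f(e)}{\mu_e}\Big).$$

Every outcome satisfies $|\ell(e)-f(e)|\le(12\lceil\log n\rceil+6)\mu_e$ for all $e$.

*Remark:* Choosing the paths independently [16] is also unbiased, but its variance can be of order $\lambda_{\max}f(e)$.

## V. Comparison of Guarantees

Table I lists the additive terms that accompany a multiplicative factor of at most $1+\epsilon$. We have not optimized the constants, and (1) remains the better bound for moderate $\epsilon$.

TABLE I
ADDITIVE OVERLOAD IN UNITS OF $\lambda_{\max}$

| $\epsilon$ | bound (1) | Theorem IV.6 | $K$ |
|---|---|---|---|
| $10^{-2}$ | $>50$ | 90 | 6 |
| $10^{-3}$ | $>500$ | 138 | 10 |
| $10^{-4}$ | $>5{,}000$ | 198 | 15 |
| $10^{-6}$ | $>500{,}000$ | 294 | 23 |

Since $M\le\max\{2,n\}$, Corollary IV.7(iii) implies the $O(\log n)\lambda_{\max}$ bound of [11]. It is asymptotically smaller when $M=n^{o(1)}$, and of the same order when $M=n^{\Omega(1)}$. Parts (i) and (ii) depend on neither $n$ nor $M$.

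## VI. Conclusion

We improved the additive term in cost-optimal single-source unsplittable routing from $O(1/\epsilon)\lambda_{\max}$ to $O(\log(1/\epsilon))\lambda_{\max}$. For capacities of at least $\rho\lambda_{\max}$, this determines the excess congestion achievable in polynomial time up to a factor $O(\log\rho)$, assuming P ≠ NP. We did not obtain a cost-preserving rounding with purely additive error $O(\lambda_{\max})$ for arbitrary demands, and that question remains open.

## APPENDIX A
## SUPPORTING PROOFS

### A. Proof of Proposition III.1

*Proof.* The reduction in [15] shows that the following is NP-hard: given jobs of size 1 or 2, each with a set of permitted machines, decide whether some assignment loads every machine by at most 2.

Create a link from $s$ to each machine and a link from each machine to each job permitted on it. Give all links cost 0 and capacity $2\rho$. Each job is a commodity whose demand is its size. Add $2\rho-2$ commodities of demand 1 destined to each machine.

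A feasible routing exists exactly when the required assignment does. Loads are integers, so a routing of congestion below $1+1/(2\rho)$ is feasible. An $(\alpha,1)$-approximation algorithm would therefore decide the scheduling problem. □

### B. Proof of Lemma IV.1

*Proof.* Call a link fractional if its value is not a multiple of $\gamma$. No node is incident to exactly one fractional link. Hence the fractional links, if there are any, contain a cycle of the underlying undirected multigraph.

Push flow around this cycle, in a direction that does not increase the cost, until some value first reaches a multiple of $\gamma$. Net inflows are preserved, no value crosses a multiple of $\gamma$, and the number of fractional links drops. Repeating this step proves the first claim.

For the randomized version, let $a,b>0$ be the step lengths in the two directions, and choose them with probabilities $b/(a+b)$ and $a/(a+b)$, respectively. Each step then has mean zero. □

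### C. Proof of Lemma IV.2

*Proof.* Put $b=\Lambda-\delta$ and $\delta_i=\lambda_i-b\in[0,\delta]$. Decompose $N$ into $s$–$d_i$ paths $q_i$, $i\in R$.

*Step 1: Pairing the lanes.* Visit the nodes in reverse topological order. At node $v$, form as many disjoint pairs as possible among the unpaired commodities whose paths contain $v$. Write $v_P=v$ for each pair $P$ formed there. All paths contain $s$, so at most one commodity stays unpaired. If there is one, it forms a singleton $P$ with $v_P=s$. We call the pairs and the singleton *blocks*.

For $i\in P$, cut $q_i$ at $v_P$ into a *head* $h_i$ from $s$ to $v_P$ and a *tail* $t_i$ from $v_P$ to $d_i$. Either part may be empty.

The tails are link-disjoint. Indeed, if a link $(u,v)$ lay on two tails, both commodities would have been unpaired after the visit to $v$, although both paths contain $v$.

Put $H=\sum_i\mathbf 1_{h_i}$ and $T=\sum_i\mathbf 1_{t_i}$. Then $N=H+T$ and $T\le1$, and $H$ sends two units from $s$ to $v_P$ for each pair $P$.

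*Step 2: Making one tail of each pair exact.* Extend $G$ as follows. For each block $P$, add a node $u_P$ and a link $(v_P,u_P)$ of cost 0. For each $i\in P$, add a link $a_i=(u_P,d_i)$ of cost $w(t_i)$. On the extended graph define

$$z|_E=x-bN-\sum_i\delta_i\mathbf 1_{h_i},\qquad z(v_P,u_P)=-\sum_{i\in P}\delta_i,\qquad z(a_i)=-\delta_i.$$

The vector $x-bN$ is a flow with amounts $\delta_i$. We obtain $z$ from it by subtracting $\delta_i$ along an $s$–$d_i$ walk for each $i$, so $z$ is a circulation. Round $z$ to $z'$ by Lemma IV.1 with $\gamma=2\delta$.

On every added link $z$ lies in $[-2\delta,0]$, so $z'$ equals $0$ or $-2\delta$ there. By conservation at $u_P$, at most one $i\in P$ has $z'(a_i)\ne0$. From each block select one commodity with $z'(a_i)=0$, if there is one, and let $A$ be the selected set. Every pair contributes, so $|A|\ge\lfloor|R|/2\rfloor$.

Now define vectors on $E$ by

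$$g=\sum_i\lambda_i\mathbf 1_{h_i}+z'|_E,\qquad \hat x=g+\sum_i\big(\lambda_i+z'(a_i)\big)\mathbf 1_{t_i}. \tag{4}$$

With $z$ in place of $z'$, the formula for $\hat x$ gives $x$. Thus $\hat x-x$ arises from the circulation $z'-z$ by identifying $u_P$ with $v_P$ and replacing each $a_i$ by $t_i$. It is therefore a circulation in $G$ of nonpositive cost. Each link lies on at most one tail, so

$$|\hat x-x|\le2\delta+2\delta=4\delta. \tag{5}$$

We claim that

$$g\ge(\Lambda-3\delta)H. \tag{6}$$

If $H(e)=0$, then $z(e)=x(e)-bN(e)\ge0$, and hence $g(e)=z'(e)\ge0$. If $H(e)\ge1$, then

$$g(e)=bH(e)+\big(x(e)-bN(e)\big)+\big(z'(e)-z(e)\big)\ge bH(e)-2\delta\ge(b-2\delta)H(e).$$

This proves (6).

*Step 3: Widening half of the heads.* The vector $H/2$ has integral net inflows. Round it to $H_1$ by Lemma IV.1 with $\gamma=1$, and let $H_2=H-H_1$. Both vectors are nonnegative and integral, and each sends one unit to $v_P$ for every pair $P$. Their difference is a circulation with $|H_1-H_2|\le1$ and $w(H_1-H_2)\le0$. By (6),

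$$g+3\delta(H_1-H_2)\ge\Lambda H_1+(\Lambda-6\delta)H_2. \tag{7}$$

Decompose $H_1$ into one $s$–$v_P$ path for each pair. For the commodity $i$ selected from $P$, let $p_i$ be this path followed by $t_i$. It is a simple path because the graph is acyclic. If the singleton is selected, let $p_i=t_i$. Then

$$y\le\Lambda H_1+\sum_{i\in A}\lambda_i\mathbf 1_{t_i},\qquad N'=H_2+\sum_{i\in R\setminus A}\mathbf 1_{t_i}. \tag{8}$$

In particular, $N'$ is a lane system for $R\setminus A$, and

$$N'\le\frac{H+1}2+T=\frac{N+1+T}2\le\frac N2+1.$$

Set $x'=\hat x+3\delta(H_1-H_2)-y$. Using (4), (7), (8), and $z'(a_i)=0$ for $i\in A$, we get

$$x'\ge(\Lambda-6\delta)H_2+\sum_{i\in R\setminus A}(\lambda_i-2\delta)\mathbf 1_{t_i}\ge(\Lambda-6\delta)N'\ge0.$$

This proves (ii).

Finally, $y+x'-x=(\hat x-x)+3\delta(H_1-H_2)$ is a circulation, so $x'$ serves $R\setminus A$. This circulation has nonpositive cost, and by (5) its entries are at most $7\delta$ in absolute value. This proves (i). □

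### D. Proof of Lemma IV.3

*Proof.* The flow $\bar x$ has all amounts equal to $L$ and satisfies $(L/\Lambda)x\le\bar x\le x$. Line 3 therefore yields a lane system $N_0$ with

$$N_0\ge\bar x/L-1\ge x/\Lambda-1. \tag{9}$$

Line 4 changes each load by at most $L$ and does not increase the cost. It leaves a flow that is at least $LN_0$, so Lemma IV.2 applies with $\delta=6^{-\tau}\Lambda$. Part (ii) of that lemma supplies the hypothesis of the next call, and the last call has $\delta=\Lambda/6$.

No call increases the cost. The total change on a link is at most

$$L+7\Lambda\sum_{j=0}^{\tau-1}6^{j-\tau}=L+\tfrac75(1-6^{-\tau})\Lambda=\tfrac{12}5L.$$

Let $N_\tau$ be the final lane system. Each call gives $N'-2\le(N-2)/2$, so $N_\tau-2\le2^{-\tau}(N_0-2)$. Exactly $N_0(e)-N_\tau(e)$ of the fixed paths use link $e$, and each carries at least $L$. With (9),

$$y\ge L(1-2^{-\tau})(N_0-2)\ge(1-\theta)(x-3\Lambda).$$

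Since $(1-\theta)\Lambda=(1-2^{-\tau})L\ge L/2$, it follows that

$$x'\le x+\tfrac{12}5L-y\le\theta x+\big(3+\tfrac{24}5\big)(1-\theta)\Lambda\le\theta x+8(1-\theta)\Lambda.$$

Finally, $12^\tau\theta=6^\tau+2^\tau-1\le7^\tau$ by convexity of $t\mapsto t^\tau$. □

### E. Proof of Lemma IV.4

*Proof.* We include Skutella's argument for completeness. While some commodity $i$ has amount above $L$, find a most expensive $s$–$d_i$ path in the support of the current total flow. Such a path exists, and can be found in linear time, because the graph is acyclic. Reduce the flow along this path, and the amount of $i$, until a link becomes empty or the amount reaches $L$. After at most $|E|+n$ steps we have a flow $\bar\varphi\le\varphi$ with all amounts equal to $L$.

Round $\bar\varphi$ to $LN$ by Lemma IV.1, and decompose $N$ into paths $p_i$. The resulting load is at most $\Lambda N\le(\Lambda/L)\varphi+\Lambda$.

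Each $p_i$ lies in the support of $\bar\varphi$, so it was available whenever commodity $i$ was reduced. Hence $\sum_i(\lambda_i-L)w(p_i)\le w(\varphi)-w(\bar\varphi)$. Also $\sum_iLw(p_i)=w(LN)\le w(\bar\varphi)$. Adding the two inequalities bounds the cost. □

### F. Proof of Lemma IV.5

*Proof.* Let $Y$ be the load fixed during the phases, and let $\varphi$ be the flow passed to line 6. Lemma IV.3 gives $w(Y+\varphi)\le w(x)$ and $|Y+\varphi-x|\le\frac{12}5KL$. Moreover,

$$\varphi\le\big(\tfrac7{12}\big)^{\tau K}x+8\Lambda. \tag{10}$$

If all $K$ phases are run, (10) follows by iterating the last inequality of Lemma IV.3. Otherwise at most one commodity remains, and $\varphi\le\Lambda$.

Let $Y'$ be the load added in line 6. Since $\Lambda/L\le6/5$, Lemma IV.4 gives $w(Y')\le w(\varphi)$ and $-\varphi\le Y'-\varphi\le\varphi/5+\Lambda$. The cost bound and (3) now follow from (10) and

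$$\ell-x=(Y+\varphi-x)+(Y'-\varphi).$$

For the running time, each phase leaves at most $\lceil|R|/2\rceil$ commodities, so there are at most $\lceil\log n\rceil$ phases. A phase consists of $O(\tau)$ path decompositions, pairings, and calls to Lemma IV.1 on graphs with $O(|E|+n)$ links. It multiplies a common denominator of the flow values by an integer of polynomial length that depends only on the demands, $\Lambda$, and $\tau$. All numbers therefore keep polynomial length. □

### G. Proof of Theorem IV.6

*Proof.* Let $\Lambda_1>\Lambda_2>\cdots$ be the values chosen in line 2 of Algorithm 2, and let $x_1,x_2,\dots$ be the corresponding flows. Then $\sum_jx_j=f$ and $\Lambda_{j+1}\le\frac56\Lambda_j$. There are at most $n$ groups, so Lemma IV.5 gives the running time and (i).

Fix a link $e$. A group with $x_j(e)=0$ is routed without $e$ and contributes no error. If $x_j(e)>0$, some commodity of demand above $\frac56\Lambda_j$ uses $e$ in $f$, so $\Lambda_j\le\mu_e$. Therefore

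$$\sum_{j:x_j(e)>0}\Lambda_j\le\mu_e\sum_{r\ge0}\big(\tfrac56\big)^r=6\mu_e. \tag{11}$$

For $\tau=1$ we have $\frac{12}5L=2\Lambda$. The additive terms of group $j$ in (3) are thus $(2K+3)\Lambda_j$ from above and $(2K+8)\Lambda_j$ from below. Summing (3) over the groups with $x_j(e)>0$ and using (11) proves (ii) and (iii). □

### H. Proof of Corollary IV.7

*Proof.* For (i) and (ii), let $f$ be an acyclic minimum-cost flow within the capacities. Part (i) follows from Theorem IV.6 with $K=\lceil\log_{12/7}(1/\epsilon)\rceil$. Part (ii) is the case $\epsilon=1/\rho$, because $\lambda_{\max}\le c_e/\rho$.

For (iii), take $K=\lceil\log_{12/7}M\rceil$. Then $(7/12)^Kf\le\lambda_{\max}$, so $|\ell-f|\le(12K+49)\lambda_{\max}$. □

### I. Proof of Theorem IV.8

*Proof.* Let $m=\log_{12/7}M$. Run Algorithm 1 on all commodities in the support of $f$, with

$$\Lambda=\lambda_{\max},\qquad\tau=\min\{\lfloor\log_6(1/\eta)\rfloor,\lceil m\rceil\},\qquad K=\lceil m/\tau\rceil.$$

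This is valid because $\tau\ge1$ and $\eta\le6^{-\tau}$. Since $(7/12)^{\tau K}f\le\lambda_{\max}$, Lemma IV.5 preserves the cost and gives $|\ell-f|\le(\frac{12}5K+9)\lambda_{\max}$.

Either $K=1$, or $\tau=\lfloor\log_6(1/\eta)\rfloor\ge\frac12\log_6(1/\eta)$. In both cases

$$K\le1+\frac{2\log6}{\log(12/7)}\cdot\frac{\log M}{\log(1/\eta)}\le1+\frac{20}{3}\cdot\frac{\log M}{\log(1/\eta)},$$

which yields the stated bound. □

### J. Proof of Theorem IV.9

*Proof.* Form the groups as in Algorithm 2. Treat them independently, each within the support of its flow, with the following changes.

- Use the randomized version of Lemma IV.1 throughout.
- In Step 2 of the proof of Lemma IV.2, select uniformly among the commodities of a block that have $z'(a_i)=0$.
- Run exactly $\lceil\log n\rceil$ phases with $\tau=1$. At most one commodity then remains. In a final step, route it on a path of its flow decomposition, drawn with probability proportional to the flow on that path.

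The load bounds of Lemmas IV.2 and IV.3 hold for every outcome, since their proofs do not use the costs.

Consider one phase, conditioned on its input flow $x$. The total load changes by the three circulations $LN-\bar x$, the one bounded in (5), and $3\delta(2H_1-H)$. Each has conditional mean zero, so $\mathbb E[y+x']=x$.

Given $N$, we have $\Pr[z'(a_i)=0]=1-\delta_i/(2\delta)\ge1/2$. Each commodity is therefore selected with probability at least $1/4$. Since $\mathbb E[H_1\mid N]=H/2$,

$$\mathbb E[y\mid N]\ge L\big(H/2+T/4\big)\ge LN/4.$$

Also $\mathbb E[LN]=\bar x\ge\frac56x$. Hence $\mathbb E[y]\ge\frac5{24}x$ and

$$\mathbb E[x']\le\tfrac{19}{24}\,x. \tag{12}$$

Fix a link $e$ and a group with largest demand $\Lambda$. The fixed load plus the remaining flow on $e$ is a martingale over the phases and the final step. This proves $\mathbb E[\ell]=f$. A phase changes the martingale by at most $2\Lambda$, and the final step by at most $\Lambda$. With (11), this proves the bound on every outcome.

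For the variance, suppose a step starts with remaining flow $\xi$ on $e$, and let $\Delta$ be its increment. Conditioned on the past, $\Delta$ has mean zero, $|\Delta|\le2\Lambda$, and $\Delta\ge-\xi$. Thus $\mathbb E|\Delta|\le2\xi$ and

$$\mathbb E[\Delta^2]\le4\Lambda\min\{\Lambda,\xi\}.$$

Let $u\Lambda$ be the initial flow of the group on $e$. Martingale increments are orthogonal, so (12) and Jensen's inequality bound the variance of the group's load by

$$4\Lambda^2\sum_{t\ge0}\min\big\{1,(\tfrac{19}{24})^tu\big\}\le36\,\Lambda^2\log(1+u).$$

For the last inequality, the sum is at most $4.8u\le4.8\log(1+u)$ when $u\le1$. When $u>1$, at most $3\log u+1$ indices have $(19/24)^tu>1$, and the other terms sum to at most $4.8$.

The function $\Lambda\mapsto\Lambda\log(1+f(e)/\Lambda)$ is increasing. Every group $j$ using $e$ has $\Lambda_j\le\mu_e$ and $x_j(e)\le f(e)$, so it contributes variance at most $36\Lambda_j\mu_e\log(1+f(e)/\mu_e)$. Summing over the independent groups and applying (11) completes the proof. □
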